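# Accelerated Mirror Descent without a Strongly Convex Mirror Map

Claude

*Autonomous unpublished manuscript*

### Optimal rates in UMD spaces for objectives with Lipschitz or Hölder Hessian

## Abstract

Accelerated mirror descent owes its $\mathcal O(1/k^2)$ rate to a strongly convex distance generating function. In $\ell_p$ with $p>2$ there is no such function with dimension-free constants, and the optimal rate for convex objectives with Lipschitz gradient is only $k^{-1-2/p}$. We show that this obstruction disappears in every UMD Banach space when the Hessian is also Lipschitz. Replacing the mirror map by one that depends on the past trajectory gives a deterministic, gradient-only method with error $\mathcal O(1/k^2)$ on any bounded closed convex set. The method is explicit in $\ell_p$; in general we bound only the number of gradient evaluations. For bounded $\nu$-Hölder Hessians, we prove that the optimal exponent of deterministic first-order methods on the unit ball of an infinite-dimensional UMD space is $\min\{2,\,1+\nu+(2+\nu)/q\}$, where $q$ is the infimum of the cotypes of the space. Uniform convexity cannot replace the UMD property: for each $q>2$ we construct a $q$-uniformly convex space in which no deterministic first-order method beats $k^{-1-2/q}$, even on quadratics.

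## 1 Introduction

We consider the minimization of a convex function $f$ over a convex, weakly compact subset $\mathcal X$ of a real Banach space $E$. In a reflexive space, and in particular in finite dimension, $\mathcal X$ can be any nonempty bounded closed convex set. Let $R$ be its diameter, $x^\star$ a minimizer, and $f^\star=f(x^\star)$. We suppose that $f$ is $C^2$ near $\mathcal X$, and that for some $L>0$, $M\ge0$ and $\nu\in(0,1]$, its Hessian $H$ satisfies

$$\|H(x)\|\le L,\qquad \|H(x)-H(x')\|\le M\|x-x'\|^\nu\qquad (x,x'\in\mathcal X).\tag{1}$$

Here $\|B\|=\sup_{\|u\|,\|v\|\le1}|B(u,v)|$ for a bilinear form $B$. Our methods know these constants and evaluate only $\nabla f$, at points of $\mathcal X$.

Krichene, Bayen and Bartlett [1] explain the non-Euclidean form of Nesterov's method [2] as a coupling of two operations. A dual variable collects gradients, and a primal variable averages the images of the dual variable under a mirror map. The $\mathcal O(1/k^2)$ rate requires a strongly convex function of bounded range on $\mathcal X$. For a unit ball, this amounts to an equivalent 2-uniformly convex norm [3, 4]. In a $q$-uniformly convex space the corresponding rate is $k^{-1-2/q}$ [5, 6], and Guzmán and Nemirovski [7] prove that it is optimal in $\ell_q$, $q>2$. Their hard functions have rapidly varying Hessians. We ask which geometries allow acceleration when the Hessian is regular.

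Our answer involves a different property of the norm. The space $E$ is *UMD* (unconditional for martingale differences) if there is a constant $\beta$ such that

$$\mathbb E\Big\|\sum_t\epsilon_td_t\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_td_t\Big\|^2\tag{2}$$

for all finite martingale difference sequences $(d_t)$ in $E$ and all fixed signs $\epsilon_t$. Such spaces are reflexive. They include the Lebesgue, Sobolev and Schatten spaces with exponents in $(1,\infty)$, and their closed subspaces and quotients [8].

Throughout, $\sigma_t$ are independent uniform signs. The space has *cotype* $q\ge2$ if $\sum_t\|v_t\|^q\le C\,\mathbb E\|\sum_t\sigma_tv_t\|^q$ for some $C$ and all finite families $(v_t)$. The infimum $q_E$ of such $q$ is finite for UMD spaces, and equals $\max(2,p)$ for $L_p$. Set

$$\alpha(q,\nu)=\min\Big\{2,\ 1+\nu+\frac{2+\nu}{q}\Big\}.$$

We prove the following.

- In every UMD space, when $\nu=1$, $k$ gradients suffice for error $\frac92\beta^2(L+6MR)R^2/k^2$ (Theorem 2).
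- On the unit ball of every infinite-dimensional UMD space, the optimal error of deterministic first-order methods is $\Theta(k^{-2})$ for $\nu=1$, and $k^{-\alpha(q_E,\nu)+o(1)}$ for every $\nu\in(0,1]$ (Theorems 3 and 4). Thus the exponent is 2 exactly when $\nu\ge(q_E-2)/(q_E+1)$.
- For every $q\in(2,\infty)$, there is a $q$-uniformly convex space in which the optimal deterministic error is $\Theta(k^{-1-2/q})$ even for quadratics (Theorem 5).

The closest earlier results use more structure or a stronger oracle. Accelerated variants of AdaGrad [9, 10] attain $1/k^2$ when a single diagonal matrix dominates every Hessian. Contreras, Guzmán and Martínez-Rubio [11] obtain the exponent $1+\nu+(2+\nu)/q$ in $\ell_q$ with methods that evaluate Hessians, together with lower bounds. In Euclidean space, a Lipschitz Hessian helps gradient methods when the dimension or the trace is small [12, 13]. Recent work [14, 15] replaces prox steps by centers of localization sets that move little in norm, and gains when the feasible set is much smaller than the unit ball of that norm. We allow the whole unit ball, and control a different measure of movement.

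Our existence proof for the mirror map follows the method of Burkholder [16], which Foster, Rakhlin and Sridharan [17, 18] brought to online learning together with the UMD property. They bound regret by a Rademacher average of the gradients. We instead bound a Rademacher average of the increments of the mirror trajectory, and show that it controls the discretization error of acceleration.

Section 2 reviews the averaging interpretation and isolates the use of strong convexity. Section 3 derives the new measure of movement and constructs the mirror maps. Section 4 gives the method, its convergence rate and an explicit example. Section 5 treats Hölder Hessians, and Section 6 proves the lower bounds. Three technical lemmas are proved in the supplementary material.

## 2 Averaging interpretation of accelerated mirror descent

### 2.1 Primal averaging

The dynamics of [1] can be written as

$$\dot X=\frac rt(Y-X),\qquad \dot Z=-\frac tr\nabla f(X),\qquad Y=\nabla\psi^*(Z).$$

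The first equation makes $X$ a weighted average of the mirror trajectory $Y$. We discretize it as in [19], leaving the mirror points unspecified. One step is described by a standard inequality, in which we keep the exact remainder.

**Lemma 1.** *Let $x,y,y^+\in\mathcal X$ and $\rho\in(0,1]$. Set $\tilde x=(1-\rho)x+\rho y$, $x^+=(1-\rho)x+\rho y^+$ and $d=y^+-y$. There is $\xi\in[\tilde x,x^+]$ such that $H(\xi)(d,d)\ge0$ and*

$$f(x^+)-f^\star\le(1-\rho)(f(x)-f^\star)+\rho\langle\nabla f(\tilde x),y^+-x^\star\rangle+\frac{\rho^2}2H(\xi)(d,d).$$

*Proof.* Let $\ell$ be the affine tangent of $f$ at $\tilde x$. Taylor's formula gives $f(x^+)=\ell(x^+)+\frac{\rho^2}2H(\xi)(d,d)$. Moreover,

$$\ell(x^+)=(1-\rho)\ell(x)+\rho\ell(x^\star)+\rho\langle\nabla f(\tilde x),y^+-x^\star\rangle.$$

Both claims follow from $\ell\le f$ on $\mathcal X$. $\square$

We use the averaging coefficients of [1] with $r=3$:

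$$\tau_t=\frac3{t+2},\qquad A_t=t(t+1)(t+2).$$

They satisfy $(1-\tau_t)A_t=A_{t-1}$ and $A_t\tau_t^2\le9t$. Given mirror points $y_0,y_1,\dots\in\mathcal X$, put $x_0=y_0$, $z_0=0$ and

$$\begin{cases}\tilde x_t=(1-\tau_t)x_{t-1}+\tau_ty_{t-1},\\ z_t=z_{t-1}-g_t,\qquad g_t=A_t\tau_t\nabla f(\tilde x_t),\\ x_t=(1-\tau_t)x_{t-1}+\tau_ty_t.\end{cases}\tag{3}$$

The point $y_t$ may be chosen after $g_t$ is known. Write $d_t=y_t-y_{t-1}$. Multiplying Lemma 1 by $A_t$ and summing gives points $\xi_t\in[\tilde x_t,x_t]$ with

$$A_k(f(x_k)-f^\star)\le\sum_{t=1}^k\langle g_t,y_t-x^\star\rangle+\frac92\sum_{t=1}^kt\,H(\xi_t)(d_t,d_t).\tag{4}$$

### 2.2 The role of strong convexity

Suppose $\psi$ is 1-strongly convex on $\mathcal X$, with values in $[0,D]$. The choice $y_t=\nabla\psi^*(z_t/(2\lambda))$ gives the usual mirror descent inequality

$$\sum_t\langle g_t,y_t-x^\star\rangle+\lambda\sum_t\|d_t\|^2\le2\lambda D.\tag{5}$$

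With $\lambda=\frac92kL$, its second term pays for the Hessian sum in (4), and the accelerated rate follows.

In the unit ball of $\ell_p$, $p>2$, a martingale that moves $k$ different coordinates by $\pm k^{-1/p}$ has $\sum_t\|d_t\|^2=k^{1-2/p}$. This forces $2D\ge k^{1-2/p}$. However, bounding each Hessian term by $L\|d_t\|^2$ allows a different worst-case Hessian at every step. Under (1), nearby steps must share almost the same Hessian.

## 3 Mirror maps with memory

### 3.1 Derivation of the movement cost

For a trajectory $y=(y_0,\dots,y_k)$ and $I\subseteq\{1,\dots,k\}$, define

$$G_I(y)=\Big(\mathbb E_\sigma\Big\|\sum_{t\in I}\sigma_td_t\Big\|^2\Big)^{1/2},\qquad G=G_{\{1,\dots,k\}}.$$

Each $G_I$ is a seminorm of $y$. By Jensen's inequality, $G_I\le G_{I'}$ when $I\subseteq I'$. In a Hilbert space, $G^2=\sum_t\|d_t\|^2$. For the martingale in $\ell_p$ above, $G=1$.

**Lemma 2.** *For every bounded bilinear form $B$,*

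$$\Big|\sum_{t\in I}B(d_t,d_t)\Big|\le\|B\|\,G_I^2.\tag{6}$$

*Consequently, for bounded bilinear forms $B_1,\dots,B_k$ and $B_0=0$,*

$$\sum_{t=1}^kB_t(d_t,d_t)\le G^2\sum_{t=1}^k\|B_t-B_{t-1}\|.\tag{7}$$

*Proof.* If $v=\sum_{t\in I}\sigma_td_t$, then $\mathbb E_\sigma B(v,v)=\sum_{t\in I}B(d_t,d_t)$. This proves (6). The left side of (7) equals $\sum_s\sum_{t\ge s}(B_s-B_{s-1})(d_t,d_t)$, and (6) applies to each inner sum. $\square$

This summation by parts is familiar from the theory of $R$-bounded operator families [8, 20]. It suggests that we seek (5) with $G^2$ in place of $\sum_t\|d_t\|^2$.

Martingales do have bounded movement in this sense. All martingales below are defined on finite probability spaces, and their initial values may be random. Let

$$Q_k(\mathcal X)=\sup\big\{\mathbb E\,G(Y)^2:\ Y=(Y_0,\dots,Y_k)\text{ is a martingale in }\mathcal X\big\}.$$

In a UMD space, (2) gives $Q_k(\mathcal X)\le\beta^2R^2$ for every $k$.

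### 3.2 Existence of the mirror map

We now show that a deterministic rule can match the martingale bound for any convex movement cost. Let $\Phi:\mathcal X^{k+1}\to\mathbb R$ be convex, continuous and bounded. Let $\bar\Phi$ be the supremum of $\mathbb E\,\Phi(Y)$ over martingales in $\mathcal X$. For $-1\le t<k$ and $u\in\mathcal X$, define

$$\psi_t(u\mid y_0,\dots,y_t)=-\sup\ \mathbb E\,\Phi(y_0,\dots,y_t,Y_{t+1},\dots,Y_k),$$

where the supremum is over martingales $(Y_{t+1},\dots,Y_k)$ in $\mathcal X$ with mean $u$. Set $\psi_k(u\mid y)=-\Phi(y)$.

These are our distance generating functions. Their conjugates are

$$\psi_t^*(z\mid y_{\le t})=\sup_{u\in\mathcal X}\big\{\langle z,u\rangle-\psi_t(u\mid y_{\le t})\big\}.$$

With $g_0=0$ and $z_{-1}=z_0=0$, the mirror step is

$$y_t\in\arg\min_{y'\in\mathcal X}\ \langle g_t,y'\rangle+\psi_t^*(z_t\mid y_{<t},y'),\qquad 0\le t\le k.\tag{8}$$

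**Theorem 1.** *Let $\mathcal X$ be convex and weakly compact. For every sequence $g_1,\dots,g_k\in E^*$, with $z_t=z_{t-1}-g_t$, the minimum in (8) is attained, and*

$$\sum_{t=1}^k\langle g_t,y_t-u\rangle+\Phi(y_0,\dots,y_k)\le\bar\Phi\qquad\text{for all }u\in\mathcal X.\tag{9}$$

*Proof.* We use three properties of $\psi_t$.

(a) It is convex in $u$. Indeed, two martingales can be mixed by tossing an independent coin before the first step, and both the mean and the expected cost are affine under this operation.

(b) The function $-\psi_t$ is convex and weakly lower semicontinuous in $y_t$, being a supremum of continuous convex functions.

(c) We have $\psi_t(u\mid y_{<t},u)\ge\psi_{t-1}(u\mid y_{<t})$. Indeed, a martingale with mean $u$ remains one when the constant $Y_t=u$ is placed in front of it. For $t=k$, use the constant martingale.

Consider

$$\Gamma(y',u)=\langle g_t,y'\rangle+\langle z_t,u\rangle-\psi_t(u\mid y_{<t},y').$$

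It is concave in $u$. It is convex and lower semicontinuous in $y'$ on a compact convex set, for the weak topology. Under these hypotheses the minimum in (8) is attained, and Fan's minimax theorem [21] gives $\min_{y'}\sup_u\Gamma=\sup_u\min_{y'}\Gamma$. Using (c) and $z_t+g_t=z_{t-1}$, we obtain

$$\langle g_t,y_t\rangle+\psi_t^*(z_t\mid y_{\le t})\le\sup_u\Gamma(u,u)\le\psi_{t-1}^*(z_{t-1}\mid y_{<t}).\tag{10}$$

Sum over $0\le t\le k$, and use $\psi_{-1}^*(0)=\bar\Phi$ and $\psi_k^*(z_k\mid y)\ge\langle z_k,u\rangle+\Phi(y)$. $\square$

By (10), the quantity $\psi_t^*(z_t\mid y_{\le t})+\sum_{s\le t}\langle g_s,y_s\rangle$ is a Lyapunov function. It takes over the role of the dual Bregman divergence in [1]. Computing (8) requires no information about $f$ beyond $g_t$ and $z_t$.

## 4 Acceleration for Lipschitz Hessians

### 4.1 The method and its convergence rate

---

**Algorithm 1** Accelerated mirror descent with memory, with horizon $k$

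1. Set $\lambda=\frac92k(L+6MR)$ and $\Phi=\lambda G^2$.
2. Choose $y_0$ by (8). Set $x_0=y_0$ and $z_0=0$.
3. For $t=1,\dots,k$: compute $\tilde x_t$, $g_t$ and $z_t$ by (3), then $y_t$ by (8), then $x_t$ by (3).

---

**Theorem 2.** *Let $\mathcal X$ be convex and weakly compact, and let $f$ be convex and satisfy (1) with $\nu=1$. Then Algorithm 1 guarantees*

$$f(x_k)-f^\star\le\frac{9\,(L+6MR)\,Q_k(\mathcal X)}{2k^2}.$$

*If $E$ is UMD, the right side is at most $\frac92\beta^2(L+6MR)R^2/k^2$.*

*Proof.* The point $\xi_t$ has the form $(1-\tau_t)x_{t-1}+\tau_tw$ with $w\in\mathcal X$, so $\|\xi_t-x_{t-1}\|\le\tau_tR$. For $t\ge2$ we also have $\|\xi_{t-1}-x_{t-1}\|\le\tau_{t-1}R$. Thus the forms $B_t=tH(\xi_t)$ satisfy $\|B_1\|\le L$ and

$$\|B_t-B_{t-1}\|\le L+(t-1)(\tau_t+\tau_{t-1})MR\le L+6MR.$$

By (7), the Hessian sum in (4), including its factor $\frac92$, is at most $\lambda G^2$. Theorem 1 then gives $A_k(f(x_k)-f^\star)\le\lambda Q_k(\mathcal X)$, and $A_k\ge k^3$. $\square$

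### 4.2 Example: an explicit method in $\ell_p$

Let $2<p<\infty$, and let $\mathcal X$ be a closed convex subset of the unit ball of $\ell_p^n$. Record the movement of each coordinate in $S_{t,i}=(\sum_{s\le t}d_{s,i}^2)^{1/2}$, with $S_t=0$ for $t\le0$. Replace (8) by

$$y_t=\arg\min_{y\in\mathcal X}\ \lambda\phi_t(y)-\langle z_t,y\rangle,\qquad \phi_t(y)=\sum_i\big(S_{t-1,i}^{\,p-2}\,y_i^2+|y_i|^p\big).\tag{11}$$

This is a mirror step with a separable regularizer, and the method stores only a fixed number of vectors. Weighting coordinates by past movement follows [10].

**Proposition 1.** *If $f$ is convex and satisfies (1) with $\nu=1$, Algorithm 1 with the step (11) gives $f(x_k)-f^\star\le C_p(L+M)/k^2$, where $C_p$ depends only on $p$.*

*Proof.* It suffices to prove (9) for $\Phi=\lambda G^2$, with $C_p\lambda$ on the right. Let $m_t$ be the minimum in (11), and let $D_t=D_{\phi_{t-1}}(y_t,y_{t-1})$ be the Bregman divergence. Since $\phi_t\ge\phi_{t-1}$, optimality of $y_{t-1}$ gives $m_t\ge m_{t-1}+\langle g_t,y_t\rangle+\lambda D_t$. Put $s=\|S_k\|_p$. Hölder's inequality gives $\phi_k(u)\le s^{p-2}+1$ on $\mathcal X$. As $m_0\ge0$,

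$$\sum_t\langle g_t,y_t-u\rangle\le\lambda\Big(1+s^{p-2}-\sum_tD_t\Big).$$

The uniform convexity of $|\cdot|^p$ gives $D_t\ge\sum_i(S_{t-2,i}^{\,p-2}d_{t,i}^2+2^{1-p}|d_{t,i}|^p)$. In each coordinate, with $d_0=0$,

$$S_t^p-S_{t-1}^p\le\frac p2S_t^{p-2}d_t^2\le\frac p2\,3^{p-2}\big(S_{t-2}^{p-2}d_t^2+|d_{t-1}|^p+2|d_t|^p\big).$$

Summing yields $\sum_tD_t\ge c_ps^p$ for some $c_p>0$. Khintchine's inequality gives $G^2\le(p-1)s^2$. Therefore the left side of (9) is at most

$$\lambda\sup_{s\ge0}\big\{1+s^{p-2}+(p-1)s^2-c_ps^p\big\},$$

and the supremum is finite because $p>2$. $\square$

## 5 Hölder Hessians

When $\nu<1$, the Hessian need not have bounded variation along the trajectory. We compensate by averaging recursively. This keeps the queries of each block of steps in a small set, while all blocks share one mirror trajectory. The nesting is related to gradient sliding [22] and to contracting proximal methods [23].

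Fix integers $b\ge2$ and $J\ge1$, and let $k=b^J$. The algorithm keeps a global counter $t$, initially zero, and the mirror state of Theorem 1. The cost $\Phi$ is specified in (12) below.

---

**Algorithm 2** Nested averaging

Choose $y_0$ by (8), and output $\hat x=\mathrm{Avg}(J,y_0,1,1)$, where $\mathrm{Avg}(j,x,\rho,\pi)$ is defined as follows.

1. If $j=0$: increase $t$ by one. Set $g_t=\pi\rho\,\nabla f((1-\rho)x+\rho y_{t-1})$ and $z_t=z_{t-1}-g_t$. Compute $y_t$ by (8) and return it.
2. Otherwise set $v_0=x$, and for $i=1,\dots,b$:
   - define $x_i'\in\mathcal X$ by $(1-\rho\tau_i)x_i'=(1-\rho)x+\rho(1-\tau_i)v_{i-1}$, taking $x_i'=x$ if $\rho\tau_i=1$;
   - set $w_i=\mathrm{Avg}(j-1,\,x_i',\,\rho\tau_i,\,\pi A_i/A_b)$;
   - set $v_i=(1-\tau_i)v_{i-1}+\tau_iw_i$.
3. Return $v_b$.

---

The calls form a $b$-ary tree. Identify a call with the interval $I$ of times that it covers, and write $\rho_I,\pi_I$ for its arguments. These two numbers depend only on its position in the tree. For a leaf $\{t\}$, write $\rho_t,\pi_t$. Let $\delta_I$ be the diameter of $\{y_t:\min I-1\le t\le\max I\}$.

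**Lemma 3.** *There are points $\xi_t\in\mathcal X$ with $H(\xi_t)(d_t,d_t)\ge0$ such that*

$$f(\hat x)-f^\star\le\sum_t\langle g_t,y_t-x^\star\rangle+\frac{9^J}{2k^2}\sum_tH(\xi_t)(d_t,d_t),$$

*and $\|\xi_s-\xi_t\|\le\rho_I\delta_I$ whenever $s$ and $t$ belong to a call $I$.*

Put $N_I=\max(G_I,\delta_I)$, which is again a seminorm of $y$. We choose the convex cost

$$\Phi=\frac{9^J}{2k^2}\Big(LG^2+Mb\sum_{I\text{ not a leaf}}\rho_I^\nu N_I^{2+\nu}\Big).\tag{12}$$

**Lemma 4.** *Let $E$ be UMD with cotype $q<\infty$. There is $C=C(E,q)$ such that $\sum_I\mathbb E\,N_I(Y)^q\le C$ for every martingale $Y$ in the unit ball and every partition of $\{1,\dots,k\}$ into intervals $I$.*

**Theorem 3.** *Let $E$ be UMD with cotype $q<\infty$, and let $\mathcal X$ be a closed convex subset of its unit ball. If $f$ is convex and satisfies (1), Algorithm 2 guarantees*

$$f(\hat x)-f^\star\le C\,(L+M)\,Jb\,(27\log b)^J\,k^{-\alpha(q,\nu)},$$

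*where $C=C(E,q,\nu)$. Hence, for every $\varepsilon>0$, a budget of $k$ gradients gives error $\mathcal O((L+M)k^{-\alpha(q,\nu)+\varepsilon})$.*

*Proof.* Let $H_I=H(\xi_{\min I})$. If $I'$ is a child of $I$, Lemma 3 gives $\|H_{I'}-H_I\|\le M(\rho_I\delta_I)^\nu$. Expand $H(\xi_t)$ as the form at the root plus these differences along the path to the leaf $\{t\}$. By (6) and $G_{I'}\le G_I$,

$$\sum_tH(\xi_t)(d_t,d_t)\le LG^2+Mb\sum_{I\text{ not a leaf}}(\rho_I\delta_I)^\nu G_I^2.$$

Lemma 3 and Theorem 1 now give $f(\hat x)-f^\star\le\bar\Phi$.

Let $\theta=1-(2+\nu)/q$, so that $\alpha(q,\nu)=2-(\theta-\nu)_+$. If $\theta\le0$, increase $q$ until $\theta=\nu/2$. This preserves the cotype assumption and does not change $\alpha$.

We have $\tau_i\le1$ and $\sum_{i\le b}\tau_i\le3\log b$. Hölder's inequality therefore gives $\sum_{i\le b}\tau_i^s\le3b^{(1-s)_+}\log b$ for all $s>0$. For the calls at depth $j$, another application of Hölder's inequality and Lemma 4 give

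$$\sum_I\rho_I^\nu\,\mathbb E N_I^{2+\nu}\le\Big(\sum_{i\le b}\tau_i^{\nu/\theta}\Big)^{j\theta}\Big(\sum_I\mathbb EN_I^q\Big)^{1-\theta}\le C(3\log b)^j\,b^{j(\theta-\nu)_+}.$$

Sum over $0\le j<J$, and use $\mathbb EG^2\le4\beta^2$. This proves the first bound. For the last claim, fix $J>2/\varepsilon$ and take $b=\lfloor k^{1/J}\rfloor$. $\square$

## 6 Lower bounds

In this section $\mathcal X$ is the unit ball of $E$. The objectives are convex on all of $E$, and satisfy (1) there with $L=M=1$. A deterministic first-order method makes $k$ queries anywhere in $E$, receives values and gradients, and outputs a point of $\mathcal X$. Let $\mathcal E_k(E,\nu)$ be the smallest worst-case error of such a method. Put $T=k+1$, and denote the queries by $x_1,\dots,x_k$ and the output by $x_T$.

We use Helly's lemma: a linear form of norm less than one on a finite-dimensional subspace of $E^*$ agrees there with evaluation at a point of $\mathcal X$.

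### 6.1 Optimality in UMD spaces

The next lemma is the classical tridiagonal construction [24], stated for a general norm.

**Lemma 5.** *Fix $\gamma,\Lambda>0$. Suppose that, on receiving arbitrary points $x_1,\dots,x_T$ one at a time, one can choose $e_i\in E^*$ vanishing on $x_1,\dots,x_i$ so that, with $e_0=0$,*

$$\sum_{i=1}^T\langle e_i-e_{i-1},h\rangle^2\le\Lambda\|h\|^2\quad(h\in E),\qquad \inf_{\mathcal X}F\le\frac{\gamma^2}{2T},$$

*where*

$$F(x)=(\gamma-\langle e_1,x\rangle)^2+\sum_{i=2}^T\langle e_{i-1}-e_i,x\rangle^2.$$

*Then every deterministic first-order method has error at least $\gamma^2/(4\Lambda T)$ on some convex quadratic with $\|H\|\le1$.*

*Proof.* Take $f=F/(2\Lambda)$. At $x_j$, the terms of index $i>j$ vanish together with their gradients. The answer therefore depends only on $e_1,\dots,e_j$, and can be given before the remaining functionals are chosen. Since $\langle e_T,x_T\rangle=0$, the $T$ numbers whose squares make up $F(x_T)$ sum to $\gamma$. Hence $F(x_T)\ge\gamma^2/T$. $\square$

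For the Hölder term we need a local smoothing of the maximum, in the spirit of [7, 11].

**Lemma 6.** *Let $m=4+\lceil\log T\rceil$. There is a convex $C^3$ function $s:\mathbb R^T\to\mathbb R$ with $\max v\le s(v)\le\max v+1$. Its second and third derivatives have norms at most $Cm$ and $Cm^2$ with respect to $\|\cdot\|_\infty$, where $C$ is absolute. Near any $v$, it is determined by the coordinates for which $v_j\ge\max v-1$.*

**Theorem 4.** *Let $E$ be an infinite-dimensional UMD space. Then $\mathcal E_k(E,1)=\Theta(k^{-2})$, and for every $\nu\in(0,1]$,*

$$\mathcal E_k(E,\nu)=k^{-\alpha(q_E,\nu)+o(1)}.$$

*Proof.* The upper bounds are Theorem 2, and Theorem 3 with $q\downarrow q_E$. We prove two lower bounds, one for each term in the definition of $\alpha$.

*The quadratic term.* By Dvoretzky's theorem, $E^*$ has a subspace of dimension $2T$ carrying a Euclidean norm with $\|e\|\le|e|\le2\|e\|$. Choose $e_i$ in this subspace with $|e_i|=1$, orthogonal to its predecessors and vanishing on $x_1,\dots,x_i$. This imposes at most $2T-1$ linear constraints.

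Then $\sum_i\langle e_i,h\rangle^2\le\|h\|^2$, so we can take $\Lambda=4$. For $\gamma=1/(3\sqrt T)$, Helly's lemma gives a point of $\mathcal X$ at which every $e_i$ equals $\gamma$. At that point $F=0$. Lemma 5 yields

$$\mathcal E_k(E,\nu)\ge\frac1{144\,T^2}.$$

*The Hölder term.* Write $q=q_E$ and $p=q/(q-1)$. UMD spaces are $K$-convex, so $p$ is the supremum of the Rademacher types of $E^*$ [8]. The Maurey–Pisier theorem [25] therefore provides $e_1,\dots,e_T\in E^*$ with

$$\tfrac12\|c\|_p\le\Big\|\sum_ic_ie_i\Big\|\le\|c\|_p\qquad(c\in\mathbb R^T).$$

Let $\gamma=T^{-1/q}/3$ and $\delta=\gamma/(6T)$. By Helly's lemma, each pattern of values $\langle e_i,x\rangle=\pm\gamma$ occurs at some $x\in\mathcal X$.

We use the resisting oracle of [7, 24]. On receiving $x_i$, select the unused functional with the largest absolute value at $x_i$. Change its sign if necessary to make that value nonnegative, and call it $\ell_i$. Define

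$$f(x)=\kappa\delta\;s\Big(\big(\ell_i(x)/\delta-2i\big)_{i\le T}\Big).$$

At $x_j$, each entry of index $i>j$ is at least 2 below entry $j$. Thus $f$ is determined near $x_j$ by $\ell_1,\dots,\ell_j$, and all answers are consistent.

At the output, $f(x_T)\ge-2T\kappa\delta=-\kappa\gamma/3$. At a point where every $\ell_i$ equals $-\gamma$, we have $f\le-\kappa\gamma$.

The second and third derivatives of $f$ are bounded by $C\kappa m/\delta$ and $C\kappa(m/\delta)^2$. Its Hessian therefore has $\nu$-Hölder constant at most $2C\kappa(m/\delta)^{1+\nu}$. So (1) holds with $\kappa=c(\delta/m)^{1+\nu}$, for an absolute $c>0$. The error is at least $2\kappa\gamma/3$, which gives

$$\mathcal E_k(E,\nu)\ge c'\,m^{-2}\,T^{-1-\nu-(2+\nu)/q}.\qquad\square$$

The second argument applies to any local oracle. Consequently, when $\alpha(q_E,\nu)<2$, access to Hessians does not improve the deterministic exponent.

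### 6.2 Uniform convexity is not enough

Our last construction interpolates between a tree version of $\ell_1$ and a Hilbert space. This way of producing uniformly convex spaces is studied by Pisier in [26].

**Theorem 5.** *For every $q\in(2,\infty)$, there is a Banach space $E_q$ that satisfies Clarkson's inequality*

$$\|x+y\|^q+\|x-y\|^q\le2^{q-1}\big(\|x\|^q+\|y\|^q\big),\tag{13}$$

*and on whose unit ball every deterministic first-order method with $k$ queries has error at least $(k+2)^{-1-2/q}/36$ for some convex quadratic with $\|H\|\le1$. This order is attained, so $\mathcal E_k(E_q,\nu)=\Theta(k^{-1-2/q})$ for all $\nu\in(0,1]$.*

*Proof.* Let $\mathcal T$ be the rooted tree in which every node has countably infinitely many children. For $\mu\in\ell_1(\mathcal T)$, let $\hat\mu(v)$ be the sum of $\mu$ over the subtree rooted at $v$. The map $\mu\mapsto\hat\mu$ is injective. Let $W_0$ be its image, normed by $\|\mu\|_1$, and let $W_1=\ell_2(\mathcal T)$, both with complex scalars.

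Both spaces embed contractively in $c_0(\mathcal T)$. For $W_0$, this follows by approximating $\mu$ with finitely supported sequences. Define $E_q$ as the space of real-valued elements of the complex interpolation space $[W_0,W_1]_{2/q}$. It also embeds contractively in $c_0(\mathcal T)$.

The map $(x,y)\mapsto(x+y,x-y)$ has norm at most $2$ on $\ell_\infty^2(W_0)$, and norm $\sqrt2$ on $\ell_2^2(W_1)$. By interpolation [27], it has norm at most $2^{1-1/q}$ on $\ell_q^2(E_q)$. This is (13).

We now verify the hypotheses of Lemma 5. Fix a small $\varepsilon>0$, and let $v_0$ be the root. The points $x_1,\dots,x_i$ lie in $c_0(\mathcal T)$ and span a finite-dimensional space. Hence $v_{i-1}$ has a child $v_i$ such that evaluation at $v_i$ has norm at most $\varepsilon$ on this span. Extend this restricted functional to $r_i\in E_q^*$ with $\|r_i\|\le\varepsilon$. Then

$$\langle e_i,x\rangle=x(v_i)-\langle r_i,x\rangle$$

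defines a functional that vanishes on $x_1,\dots,x_i$.

Consider the operator into $\ell_2^T$ given by

$$x\mapsto\big(x(v_1),\ x(v_2)-x(v_1),\ \dots,\ x(v_T)-x(v_{T-1})\big).$$

Its norm on $W_1$ is at most 2. For $x=\hat\mu$, the first entry is bounded by $\|\mu\|_1$, and the other entries are, up to sign, the masses of disjoint sets. Its norm on $W_0$ is therefore also at most 2, and so is its norm on $E_q$. Accounting for the $r_i$, we can take $\Lambda=9$ whenever $2\varepsilon\sqrt T\le1$.

The indicator of $\{v_0,\dots,v_T\}$ has norm 1 in $W_0$ and norm $\sqrt{T+1}$ in $W_1$. Its norm in $E_q$ is thus at most $(T+1)^{1/q}$. Multiplied by $\gamma=(T+1)^{-1/q}$, it gives a point of the unit ball at which $F\le4T\varepsilon^2$. For small $\varepsilon$, Lemma 5 applies and gives the lower bound.

For the upper bound, (13) implies that $E_q$ is reflexive, and that $\mathbb E\sum_t\|Y_t-Y_{t-1}\|^q\le C$ for martingales in its unit ball [3]. Apply (4) and Theorem 1 with $\Phi=\frac92k\sum_t\|d_t\|^2$. Hölder's inequality gives $\bar\Phi=\mathcal O(k^{2-2/q})$, so the error is $\mathcal O(k^{-1-2/q})$. $\square$

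The space $L_q$ also satisfies (13), and has the same optimal rate as $E_q$ for general objectives with Lipschitz gradient. A Lipschitz Hessian improves this rate to $1/k^2$ in $L_q$, and does not improve its order in $E_q$.

## 7 Conclusion

The averaging dynamics of [1] need only a mirror trajectory whose movement pays for the curvature of the objective. When the Hessian is Lipschitz, that curvature is controlled by a Rademacher average of the increments. A mirror map with memory pays for this average in every UMD space. This gives the accelerated rate without strong convexity and, with nested averaging, the optimal deterministic exponent for every Hölder class.

We have not characterized all spaces that admit acceleration: the UMD property is shown to be sufficient, and we do not claim that it is necessary. The Hölder bounds leave a factor $k^{o(1)}$, and the lower bounds concern deterministic methods. Efficient versions of (8) in other spaces, such as the Schatten classes, also remain to be found.

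---

# Supplementary material

## 1 Proof of Lemma 3

Write $h=f-f^\star$, and let $\xi_t$ be the point supplied by Lemma 1 at the leaf $\{t\}$. For a call $I$, set

$$\mathcal R_I=\sum_{t\in I}\Big(\langle g_t,y_t-x^\star\rangle+\tfrac12\pi_t\rho_t^2H(\xi_t)(d_t,d_t)\Big),$$

and let $C_I$ be the convex hull of $\{y_t:\min I-1\le t\le\max I\}$. Suppose the call has arguments $x,\rho,\pi$ and returns $v$. We prove by induction that

$$\pi\big[h((1-\rho)x+\rho v)-(1-\rho)h(x)\big]\le\mathcal R_I,\tag{14}$$

$$v\in C_I,\qquad \xi_t\in(1-\rho)x+\rho C_I\quad(t\in I).\tag{15}$$

At a leaf, these statements follow from Lemma 1.

For a call with children $I_1,\dots,I_b$, put

$$X_i=(1-\rho)x+\rho v_i,\qquad \Delta_i=h(X_i)-(1-\rho)h(x).$$

The definitions give

$$X_i=(1-\rho\tau_i)x_i'+\rho\tau_iw_i,\qquad (1-\rho\tau_i)x_i'=(1-\tau_i)X_{i-1}+\tau_i(1-\rho)x.$$

By convexity,

$$\Delta_i-(1-\tau_i)\Delta_{i-1}\le h(X_i)-(1-\rho\tau_i)h(x_i').$$

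Multiply by $\pi A_i/A_b$ and apply (14) to the child $I_i$. This gives

$$\frac\pi{A_b}\big(A_i\Delta_i-A_{i-1}\Delta_{i-1}\big)\le\mathcal R_{I_i}.$$

Since $A_0=0$, summing over $i$ proves (14).

Since $\tau_1=1$, each $v_i$ with $i\ge1$ is a convex combination of $w_1,\dots,w_i$, and hence lies in $C_I$. For $t\in I_i$, the induction hypothesis places $\xi_t$ in

$$(1-\rho)x+\rho\big[(1-\tau_i)v_{i-1}+\tau_iC_{I_i}\big]\subseteq(1-\rho)x+\rho C_I.$$

This proves (15), and with it the bound $\|\xi_s-\xi_t\|\le\rho_I\delta_I$.

At the root, $\rho=\pi=1$, so (14) bounds $h(\hat x)$. Each $\pi_t\rho_t^2$ is a product of $J$ factors of the form $A_i\tau_i^2/A_b\le9/b^2$. Thus $\pi_t\rho_t^2\le9^J/k^2$. The Hessian terms are nonnegative, and the lemma follows. $\square$

## 2 Proof of Lemma 4

The UMD property implies the analogue of (2) for $q$-th moments, with a constant $\beta_q$ [8]. Let $D_I=Y_{\max I}-Y_{\min I-1}$. Jensen's inequality and this analogue give

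$$\mathbb E\,G_I(Y)^q\le\beta_q^q\,\mathbb E\|D_I\|^q.$$

Also $\delta_I\le2\max_{t\in I}\|Y_t-Y_{\min I-1}\|$. Since $q\ge2$, Doob's maximal inequality gives

$$\mathbb E\,\delta_I^q\le4^q\,\mathbb E\|D_I\|^q.$$

Taken in order, the $D_I$ form a martingale difference sequence. Applying cotype pathwise, and then the UMD inequality, we obtain

$$\sum_I\mathbb E\|D_I\|^q\le C\,\mathbb E\,\mathbb E_\sigma\Big\|\sum_I\sigma_ID_I\Big\|^q\le C\beta_q^q\,\mathbb E\|Y_k-Y_0\|^q\le C(2\beta_q)^q.$$

Combining the three bounds proves the lemma. $\square$

## 3 Proof of Lemma 6

Define $s(v)$ as the unique solution $s$ of

$$\sum_j(1+v_j-s)_+^m=1.$$

The left side is at least 1 at $s=\max v$, is zero at $s=\max v+1$, and is strictly decreasing where it is positive. This gives existence, uniqueness and the bounds on $s(v)$.

The epigraph of $s$ is the set on which the left side is at most 1, so $s$ is convex. Since $m\ge4$, the implicit function theorem shows that $s$ is $C^3$. A term with $v_j<\max v-1$ vanishes in a neighborhood of $v$, which proves the locality statement.

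Let $a_j=(1+v_j-s(v))_+\in[0,1]$. As $\sum_ja_j^m=1$, Hölder's inequality gives

$$1\le\sum_ja_j^{m-i}\le T^{i/m}\le3^i\qquad(i=1,2,3).$$

Differentiate along a direction $h$ with $\|h\|_\infty\le1$, and put $u_j=h_j-s'$. The first three derivatives of the defining equation give

$$\sum_ja_j^{m-1}u_j=0,\qquad s''\sum_ja_j^{m-1}=(m-1)\sum_ja_j^{m-2}u_j^2,$$

$$s'''\sum_ja_j^{m-1}=(m-1)(m-2)\sum_ja_j^{m-3}u_j^3-3(m-1)s''\sum_ja_j^{m-2}u_j.$$

The first identity shows that $|s'|\le1$, so $|u_j|\le2$. The other two then give $|s''|\le Cm$ and $|s'''|\le Cm^2$. Polarization yields the same bounds, up to absolute constants, for the full bilinear and trilinear derivatives. $\square$
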